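# Station-keeping of hyperbolic libration point orbits under small aperiodic perturbations: ballistic trajectories for all time and a sharp thrust–preview law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much thrust is needed to remain near a hyperbolic libration point orbit forever. The circular restricted three-body problem is subjected to a Hamiltonian perturbation of sufficiently small size $\delta$, with arbitrary time dependence, which is known a time $\tau$ in advance. For a hyperbolic periodic orbit whose period has nonzero derivative with respect to energy, the least saturation threshold that works against every such perturbation is $\delta/(1+\tau\sqrt\delta)$, up to constant factors. This holds for every tolerance between a multiple of $\sqrt\delta$ and a fixed small radius. With unlimited preview no thrust is needed, because a ballistic trajectory stays within $O(\sqrt\delta)$ of the orbit for all time. The upper bounds extend to hyperbolic tori with a constant-coefficient normal form and definite torsion. Ballistic trajectories are also obtained within $O(\delta^{1/3})$ of the Earth–Moon $L_1$ and $L_2$ points. Both exponents are optimal. The smallness threshold on $\delta$ is not computed.

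## 1. Introduction

Libration point missions are usually designed in two steps. An orbit is chosen in the Circular Restricted Three-Body Problem (CR3BP). It is then replaced by a nearby ballistic (thrust-free) trajectory of a high-fidelity ephemeris model (HFEM), which the controller tracks [1]. Without the second step, the thrusters would have to cancel the difference between the two models. That step is carried out numerically over a finite time span, and it is known to be difficult for some orbits [2].

Nunes, Brás and Batista [3] recently proved exponential convergence to such a target under actuator saturation. Their saturated guarantee covers a finite interval. They note that extending it to all time requires a target that always keeps its distance from the celestial bodies, and that ephemeris data are available only for a limited span. Two questions follow. Does a nearby ballistic target exist for all time, when the ephemeris has no exact recurrence? If the ephemeris is known only a limited time ahead, what saturation threshold is really needed?

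Existing perturbation results restrict the time dependence. KAM theory continues equilibria and invariant tori under quasi-periodic [4, 5] or almost periodic [6] forcing, subject to nonresonance conditions, and under aperiodic forcing that decays [7]. Effective stability estimates cover long but finite times, for slowly varying perturbations [8] or in the CR3BP itself [9]. To our knowledge, neither question has been answered for persistent forcing with arbitrary time dependence.

This paper answers both for Hamiltonian perturbations of sufficiently small $C^2$ size $\delta$. Let $\Gamma$ be a periodic orbit whose four nontrivial multipliers lie off the unit circle, and whose period has nonzero derivative with respect to energy. Distances are measured to $\Gamma$ as a set, so the phase along the orbit is free. We prove the following.

*(i)* Every such perturbation admits a ballistic trajectory that stays within $C\sqrt\delta$ of $\Gamma$ for all time. The order $\sqrt\delta$ is optimal.

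*(ii)* If the perturbation is known a time $\tau$ ahead, then for every tolerance between $C\sqrt\delta$ and a fixed small radius, the least saturation threshold that suffices in the worst case satisfies

$$
c\,\frac{\delta}{1+\tau\sqrt\delta}\;\le\; u_*\;\le\; C\,\frac{\delta}{1+\tau\sqrt\delta}. \tag{1}
$$

*(iii)* Ballistic trajectories stay forever within $C\delta^{1/3}$ of the Earth–Moon $L_1$ and $L_2$ points, and near each of their small Lissajous orbits whose amplitude is large compared with $\delta^{1/3}$. The exponent $1/3$ is optimal.

The upper bounds in *(i)* and *(ii)* also hold for the tori of Definition 2.1. The lower bounds are worst cases over all Hamiltonian perturbations of size $\delta$, which need not be gravitational. Typical halo orbits have a pair of multipliers on the unit circle and are not covered directly.

The existence proof adapts the classical localization of action minimizers [10, 11]. Minimizers have been used with random and nonperiodic data in [12–14], and in connection with hyperbolic tori in [15]. Here the saddle directions are absorbed into a convex Lagrangian, so no center manifold is needed. The main new steps are the two halves of Eq. (1). For the upper bound, an exact penalty [16] and an exchange of arcs, in the spirit of Mather's crossing lemma [11], force successive plans to coincide on an interval. For the lower bound, capture into a slowly growing resonance [17] is shown to defeat every weaker controller.

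Section 2 sets up the models and the station-keeping problem. Section 3 proves *(i)* and *(ii)*, and Section 4 proves *(iii)*. Section 5 discusses what remains open. Two normal form computations are placed in the appendices.

## 2. Dynamics

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\delta$, on $\tau$, or on the particular perturbation.

### 2.1. CR3BP

In the usual synodic frame and units, let $z=(r,p)\in\mathbb R^6$ be the position and momentum of the spacecraft. The CR3BP Hamiltonian is

$$
H_0=\tfrac12|p|^2-p\cdot(e_3\times r)-U_0(r),\qquad U_0=\frac{1-\mu}{|r-r_1|}+\frac{\mu}{|r-r_2|}.
$$

We work in a fixed bounded open set $\mathcal N\subset\mathbb R^6$ that contains the target and whose closure contains no collisions.

**Definition 2.1.** A set $\Gamma\subset\mathcal N$ is a *twisted hyperbolic torus* if $\Gamma=\Psi(\mathbb T^n\times\{0\})$ for a smooth symplectic local diffeomorphism $\Psi(\theta,I,x,y)$, with $I\in\mathbb R^n$, $x,y\in\mathbb R^{3-n}$ and $n\in\{1,2\}$, such that

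$$
H_0\circ\Psi=\text{const}+\omega\cdot I+\tfrac12 I\cdot AI+y\cdot\Lambda x+O(|\zeta|^3),\qquad \zeta=(I,x,y). \tag{2}
$$

Here the torsion $A$ is a constant symmetric matrix, positive or negative definite, and $\Lambda$ is a constant matrix with $\Lambda+\Lambda^T\succ0$.

We call a periodic orbit *regular hyperbolic* if its four nontrivial multipliers lie off the unit circle and its period has nonzero derivative with respect to energy along its family. Appendix A shows that every such orbit is a twisted hyperbolic torus with $n=1$. A planar Lyapunov orbit that is hyperbolic both in and out of the plane is an example, unless the period is stationary there.

### 2.2. HFEM

In an ephemeris model such as that of [3], the natural acceleration is the gradient of a time-dependent potential. Write the physical position as $b+\ell\,\mathsf C r$, where $b$ is the Earth–Moon barycenter, $\ell$ is the Earth–Moon distance, and the rotation $\mathsf C$ points the first axis at the Moon. Define the time $t$ by $dt_{\rm phys}=\ell^2dt$, and let $\Omega$ be the angular velocity of the frame with respect to $t$. Up to a total derivative, the Lagrangian becomes

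$$
\tfrac12\big|\dot r+(\dot\ell/\ell)r+\Omega\times r\big|^2+\ell\,U_0(r)+\Phi(t,r).
$$

The term $\Phi$ collects the other bodies, the acceleration of the origin, and any further potential forces, such as spherical harmonics. The Hamiltonian is therefore $H_0+W$, with

$$
W=-(\dot\ell/\ell)\,p\cdot r-p\cdot\big((\Omega-e_3)\times r\big)-(\ell-1)U_0-\Phi .
$$

With $u=\ell^3\mathsf C^Tu_{\rm phys}$, the controlled equations are

$$
\dot r=\partial_p(H_0+W),\qquad \dot p=-\partial_r(H_0+W)+u. \tag{3}
$$

Let $\mathcal W_\delta$ be the class of all functions $W:\mathbb R\times\mathcal N\to\mathbb R$ that are measurable in $t$ and $C^2$ in $z$, with $\|W(t,\cdot)\|_{C^2}\le\delta$ for all $t$. An ephemeris belongs to this class when $\ell-1$, $\dot\ell$, $\Omega-e_3$ and $\|\Phi(t,\cdot)\|_{C^2}$ are bounded by $c\delta$.

A *strategy with preview* $\tau\in[0,\infty]$ assigns to each $W\in\mathcal W_\delta$ an insertion state $z(0)$ and a measurable control $u$, subject to one condition. If two perturbations agree up to time $t+\tau$, where $t\ge0$, then they receive the same insertion state and the same control on $[0,t]$. This includes state feedback laws.

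Given $\Gamma$, let $u_*(\delta,\tau,\rho)$ be the infimum of the thresholds $u_{\rm sat}$ for which some strategy with preview $\tau$ achieves

$$
|u(t)|\le u_{\rm sat},\qquad \operatorname{dist}(z(t),\Gamma)\le\rho\qquad\text{for all }t\ge0\text{ and all }W\in\mathcal W_\delta .
$$

## 3. Controller Formulation

We first construct a ballistic reference by minimizing an action. We then modify the construction so that it uses only a finite preview, and finally show that the resulting threshold cannot be improved.

### 3.1. Ballistic Reference

Let $A$ and $\Lambda$ be as in Definition 2.1, and consider the model Hamiltonian

$$
K=\tfrac12I\cdot AI+y\cdot\Lambda x+R(t,\theta,\zeta). \tag{4}
$$

The remainder is measurable in $t$ and $C^2$ in $(\theta,\zeta)$. For some $s\in(0,1]$, it satisfies

$$
|\partial_\theta^i\partial_\zeta^jR|\le s^2(Ms)^{-j}\qquad\text{for } i+j\le2,\quad|\zeta|\le2Ms. \tag{5}
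$$

The large constant $M$ will depend only on $A$ and $\Lambda$. Until it is fixed, all other constants are independent of $M$ and $s$.

We make three preliminary changes. First, we may assume $A\succ0$, because the substitution $(I,y,K)\mapsto(-I,-y,-K)$ preserves Hamilton's equations and reverses the sign of $A$.

Second, we multiply $R$ by a smooth cutoff in $\zeta/(Ms)$ that equals one for $|\zeta|\le Ms$ and is supported in $|\zeta|<2Ms$. Then $K$ is defined for all $\zeta$, and Eq. (5) holds everywhere up to an absolute factor.

Third, we use the symplectic coordinates $\xi=(x-y)/\sqrt2$ and $\eta=(x+y)/\sqrt2$. If $S\succ0$ and $B$ are the symmetric and antisymmetric parts of $\Lambda$, then

$$
y\cdot\Lambda x=\tfrac12\eta\cdot S\eta+\eta\cdot B\xi-\tfrac12\xi\cdot S\xi .
$$

Regard $q=(\theta,\xi)$ as the configuration and $P=(I,\eta)$ as the momentum. Since $K_{PP}=\operatorname{diag}(A,S)+O(M^{-2})$, the Hamiltonian is uniformly convex in $P$ for large $M$. Let $L(t,q,\dot q)$ be its Legendre transform. When $R=0$, it equals

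$$
\tfrac12\dot\theta\cdot A^{-1}\dot\theta+\tfrac12(\dot\xi-B\xi)\cdot S^{-1}(\dot\xi-B\xi)+\tfrac12\xi\cdot S\xi ,
$$

which is positive definite in $w=(\dot\theta,\dot\xi,\xi)$. The remainder changes $L$ by at most $\sup|R|$, so

$$
c|w|^2-Cs^2\le L\le C|w|^2+Cs^2. \tag{6}
$$

We also have $|K_{\theta\theta}|\le Cs^2$, $|K_{\theta\zeta}|\le Cs$ and $|K_{\zeta\zeta}|\le C$. Hence the second derivative of $L$ in a direction $(v,\dot v)$, with $v=(v_\theta,v_\xi)$, satisfies everywhere

$$
-v\cdot K_{qq}v+(\dot v-K_{Pq}v)\cdot K_{PP}^{-1}(\dot v-K_{Pq}v)\le C\big(s^2|v_\theta|^2+|v_\xi|^2+|\dot v|^2\big). \tag{7}
$$

On the configuration space we use the distance $d(q,q')=\operatorname{dist}_{\mathbb T^n}(\theta,\theta')+|\xi-\xi'|$. The next statement includes a penalty $G$, which will be needed in Section 3.2.

**Proposition 3.1.** *Let $0\le\varepsilon\le s^2$. Let $G(t,q)$ be measurable in $t$, $\varepsilon$-Lipschitz in $q$, and take values in $[0,\varepsilon]$. On every compact interval, $\int(L+G)\,dt$ has a minimizer among $H^1$ curves with free endpoints. Every minimizer, with its momentum $P=L_{\dot q}$, satisfies*

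$$
\dot q=K_P,\qquad \dot P=-K_q+e(t),\qquad |e|\le2\varepsilon . \tag{8}
$$

*Moreover, $|\zeta(t)|\le C_1s$ at all times at least $1/s$ away from both endpoints.*

*Proof.* Existence follows by the direct method from Eq. (6) and convexity in $\dot q$. Since $|L_q|+|L_{\dot q}|\le C(1+|w|)$, the action $\int L\,dt$ is differentiable along smooth variations $v$. Minimality and the Lipschitz bound on $G$ give

$$
\Big|\int(L_q\cdot v+L_{\dot q}\cdot\dot v)\,dt\Big|\le2\varepsilon\int|v|\,dt .
$$

By the duality between $L^1$ and $L^\infty$, this is Eq. (8).

Take a window of length $1/s$ in the interval, and a large constant $N$. Extend the window at each end until either $|\xi|\le Ns$ or an endpoint of the interval is reached. Call the result $\mathcal J$, and its length $T$. Since $|\xi|\ge Ns$ on the added parts,

$$
\frac1s\le T\le\frac1s+\frac1{N^2s^2}\int_{\mathcal J}|w|^2dt .
$$

We compare the minimizer on $\mathcal J$ with the following curve. The angle moves at constant speed along a shortest path between its end values. The variable $\xi$ is zero, except during the first and last half unit of time, when it interpolates linearly to its end values. At a free endpoint this interpolation is omitted. By Eq. (6) and minimality,

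$$
c\int_{\mathcal J}|w|^2dt\le C\Big(\frac1T+N^2s^2+s^2T\Big)\le C(s+N^2s^2)+\frac C{N^2}\int_{\mathcal J}|w|^2dt .
$$

For $N$ large, this gives $\int_{\mathcal J}|w|^2dt\le Cs$. Now $\dot\theta=AI+O(s)$ and $\dot\xi=S\eta+B\xi+O(s)$. Every window of length $1/s$ therefore contains a time at which $|\zeta|\le Cs$.

Finally, Eq. (8) gives

$$
\dot I=O(s^2),\qquad \dot x=\Lambda x+O(s),\qquad \dot y=-\Lambda^Ty+O(s).
$$

Integrate $I$ and $y$ forward from such a time in $[t-1/s,t]$, and integrate $x$ backward from such a time in $[t,t+1/s]$. The linear flows of $y$ and $x$ contract in these respective directions, so $|\zeta(t)|\le C_1s$. ∎

The constant $C_1$ does not depend on $M$. We now fix $M\ge C_1$, so that the cutoff is inactive wherever this bound holds.

**Corollary 3.1.** *Under Eq. (5), the Hamiltonian in Eq. (4) has a solution with $|\zeta(t)|\le Ms$ for all $t\in\mathbb R$.*

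*Proof.* Take minimizers on $[-k,k]$ with $G=0$ and $\varepsilon=0$. On each fixed compact interval they are eventually uniformly bounded and uniformly Lipschitz in phase space. A subsequence converges locally uniformly, and the limit is a solution by dominated convergence. ∎

**Theorem 3.1.** *Let $\Gamma$ be a twisted hyperbolic torus. There are $\delta_0,C>0$ such that, for every $\delta\le\delta_0$ and every $W\in\mathcal W_\delta$, Eq. (3) with $u=0$ has a solution satisfying $\operatorname{dist}(z(t),\Gamma)\le C\sqrt\delta$ for all $t\in\mathbb R$.*

*Proof.* In Eq. (2), use $\theta-\omega t$ as the angle. This removes $\omega\cdot I$ and gives Eq. (4), where $R$ is the sum of $W\circ\Psi$ and the cubic remainder. For $|\zeta|\le2Ms$ and $i+j\le2$,

$$
|\partial_\theta^i\partial_\zeta^jR|\le C'\delta+C'(Ms)^{3-j}.
$$

Choose $s^2=2C'\delta$. Then Eq. (5) holds for small $\delta$, and Corollary 3.1 applies. ∎

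This trajectory stays a positive distance from the Earth and the Moon for all time, which is the property of the target that is left open in [3].

### 3.2. Control Law with Finite Preview

The trajectory of Theorem 3.1 may depend on the entire future of $W$. With finite preview the plan must be renewed, and a new minimizer may be far from the old one in phase. We therefore penalize the distance to the old plan. The penalty is linear in the distance, so it exerts a force of order $\varepsilon$ at most. The next statement shows that it nevertheless produces exact coincidence.

**Proposition 3.2.** *There is a constant $C_2$ with the following property. Let $0<\varepsilon\le s^2$, and let $q_a,q_b$ be curves with $|\xi|\le C_1s$ on an interval of length at least $C_2s/\varepsilon$. Suppose that, with their respective endpoints fixed, $q_a$ minimizes $\mathcal A(q)=\int L\,dt$ and $q_b$ minimizes*

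$$
\mathcal A(q)+\varepsilon\int\min\{1,d(q(t),q_a(t))\}\,dt .
$$

*Then $q_a$ and $q_b$ coincide, together with their momenta, on an interval of positive length.*

*Proof.* The function $f(t)=d(q_a(t),q_b(t))$ is bounded by a constant $D_0\ge1$. Let $t_1,t_2$ be at least $1/s$ away from the endpoints, with $t_2-t_1\ge2/s$. Suppose that $f(t_1),f(t_2)\le D$, where $D>0$. We claim that

$$
\varepsilon\int_{t_1}^{t_2}f\,dt\le F(D):=C\big(sD^2+\min\{D,s\}^2+\sqrt\varepsilon\,D^{3/2}\big). \tag{9}
$$

Let $(\Delta_i\theta,\Delta_i\xi)$ be a shortest vector from $q_a(t_i)$ to $q_b(t_i)$. Put $\chi(t)=\max\{0,1-|t|\}$ and

$$
l_1=\min\{1/s,\sqrt{D/\varepsilon}\},\qquad l_2=\min\{1,\sqrt{D/\varepsilon}\},
$$

$$
v(t)=\frac12\sum_{i=1}^2\Big(\chi\big(\tfrac{t-t_i}{l_1}\big)\Delta_i\theta,\ \chi\big(\tfrac{t-t_i}{l_2}\big)\Delta_i\xi\Big).
$$

We have $|\Delta_i\theta|\le D$ and $|\Delta_i\xi|\le C\min\{D,s\}$. Therefore

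$$
\int\big(s^2|v_\theta|^2+|v_\xi|^2+|\dot v|^2+\varepsilon|v|\big)dt\le C\Big(\frac{D^2}{l_1}+\frac{\min\{D,s\}^2}{l_2}+\varepsilon Dl_1\Big)\le CF(D).
$$

The first variation of $\mathcal A$ vanishes at $q_a$, and at $q_b$ it is bounded by $2\varepsilon\int|v|\,dt$. Taylor's formula and Eq. (7) give

$$
\mathcal A(q_a+v)+\mathcal A(q_b-v)\le\mathcal A(q_a)+\mathcal A(q_b)+CF(D).
$$

The curves $q_a+v$ and $q_b-v$ meet at $t_1$ and at $t_2$. Exchange their arcs over $[t_1,t_2]$. This preserves the sum of the actions and produces curves $q_a^*$ and $q_b^*$ with the endpoints of $q_a$ and $q_b$. Since $\mathcal A(q_a^*)\ge\mathcal A(q_a)$, we obtain

$$
\mathcal A(q_b^*)\le\mathcal A(q_b)+CF(D).
$$

On $[t_1,t_2]$ the curve $q_b^*$ equals $q_a+v$, and elsewhere it equals $q_b-v$. Its penalty is thus smaller than that of $q_b$ by at least

$$
\varepsilon\int_{t_1}^{t_2}\min\{1,f\}\,dt-2\varepsilon\int|v|\,dt .
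$$

The minimality of $q_b$ and the inequality $\min\{1,f\}\ge f/D_0$ now give Eq. (9), after enlarging the constant in $F$.

By Eq. (9), every subinterval of $[t_1,t_2]$ of length $2F(D)/(\varepsilon D)$ contains a time at which $f\le D/2$. We may therefore move each $t_i$ inward by at most this length and replace $D$ by $D/2$. Start at distance $1/s$ from the endpoints, and iterate with $D_k=2^{-k}D_0$. The total length removed is at most

$$
\sum_{k\ge0}\frac{4F(D_k)}{\varepsilon D_k}\le\frac{C(s+\sqrt\varepsilon)}{\varepsilon}\le\frac{Cs}\varepsilon ,
$$

where we used $\sum_k\min\{D_k,s\}^2/D_k\le4s$.

Since $1/s\le s/\varepsilon$, a large enough $C_2$ keeps all the nested intervals longer than $2/s$. On their intersection, $\varepsilon\int f\,dt\le F(D_k)$ for every $k$, so $f=0$. The velocities, and hence the momenta, also agree there. ∎

**Corollary 3.2.** *There is a constant $C_3$ such that, under Eq. (5) and for $C_3/s\le\tau<\infty$, one can construct a solution of Eq. (8) on $[0,\infty)$ with $\varepsilon=C_3s/\tau$ and $|\zeta|\le Ms$. Its restriction to $[0,t]$ depends only on $R$ up to time $t+\tau$.*

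*Proof.* Take $C_3=4C_2+8$ and $T=\tau/2$. Then $\varepsilon\le s^2$ and $T-2/s\ge C_2s/\varepsilon$.

For $k\ge0$, let $q_k$ be a minimizer from Proposition 3.1 on $[(k-1)T,(k+1)T]$. For $k=0$, take $G=0$. For $k\ge1$, take $G=\varepsilon\min\{1,d(q,q_{k-1}(t))\}$ on the first half of the interval and $G=0$ on the second half.

On $[(k-1)T+1/s,\ kT-1/s]$, Proposition 3.2 applies with $q_a=q_{k-1}$ and $q_b=q_k$. Choose a time $t_k$ in this interval at which the two plans agree in phase space. Set $t_0=0$, and follow $q_k$ on $[t_k,t_{k+1}]$. The resulting curve is continuous in phase space and satisfies the required bounds.

Make each choice by a fixed rule that depends only on the data entering it. If $(k-1)T\le t<kT$, the curve on $[0,t]$ then depends only on $R$ up to time $(k+1)T\le t+\tau$. ∎

The term $e$ in Eq. (8) need not correspond to a physical acceleration. A proportional–derivative law, like the linear part of the controller in [3], converts it into one.

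**Proposition 3.3.** *Let $\bar z=(\bar r,\bar p)$ remain in a fixed compact subset of $\mathcal N$ and solve the uncontrolled Eq. (3) up to an error of norm at most $\varepsilon$. There is a gain $k$ such that, if $\delta$, $\varepsilon$ and $|z(0)-\bar z(0)|$ are small enough, the law*

$$
u=-k^2(r-\bar r)-2k(p-\bar p)
$$

*gives $|z(t)-\bar z(t)|+|u(t)|\le C\big(e^{-t}|z(0)-\bar z(0)|+\varepsilon\big)$ for all $t\ge0$.*

*Proof.* For $k\ge1$, the scaled error $\Delta=(k(r-\bar r),\,p-\bar p)$ satisfies, while it remains small,

$$
\dot\Delta=k\begin{bmatrix}0&\mathrm{Id}\\-\mathrm{Id}&-2\,\mathrm{Id}\end{bmatrix}\Delta+O\big((1+k\delta)|\Delta|+k\varepsilon\big),
$$

with constants independent of $k$. The matrix is Hurwitz. Use a quadratic Lyapunov function for it, take $k$ large, and then take $\delta\le1/k$. The associated norm obeys $\frac{d}{dt}\|\Delta\|\le-\|\Delta\|+Ck\varepsilon$, which keeps the error small and proves the estimate. ∎

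**Theorem 3.2.** *Let $\Gamma$ be a twisted hyperbolic torus. There are $\delta_0,C>0$ such that, for all $0<\delta\le\delta_0$, $\tau\in[0,\infty]$ and $\rho\ge C\sqrt\delta$,*

$$
u_*(\delta,\tau,\rho)\le\frac{C\delta}{1+\tau\sqrt\delta}.
$$

*Proof.* The case $\tau=\infty$ is Theorem 3.1. Otherwise, choose $s$ as in its proof.

If $\tau\ge C_3/s$, let $\bar z$ be the curve of Corollary 3.2, written in the original coordinates. It solves the uncontrolled equations up to an error $C\sqrt\delta/\tau$. If $\tau<C_3/s$, let $\bar z$ be an unperturbed solution on $\Gamma$, for which the error is at most $C\delta$.

In both cases the error is at most $C\delta/(1+\tau\sqrt\delta)$, and $\bar z$ stays within $C\sqrt\delta$ of $\Gamma$. Apply Proposition 3.3 with $z(0)=\bar z(0)$. The resulting control has preview $\tau$. ∎

Proposition 3.3 also shows that a small insertion error decays exponentially and adds only a proportional amount of thrust.

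### 3.3. Necessary Saturation Threshold

A larger tolerance might be expected to allow a much smaller thruster. The next statement shows that this is not the case, as long as the tolerance remains below a fixed radius.

**Theorem 3.3.** *Let $\Gamma$ be a regular hyperbolic periodic orbit. There are $\delta_0,\rho_0,c>0$ such that, for all $0<\delta\le\delta_0$, $\rho\le\rho_0$ and $\tau\in[0,\infty)$,*

$$
u_*(\delta,\tau,\rho)\ge\frac{c\,\delta}{1+\tau\sqrt\delta}.
$$

*If $\rho\le c\sqrt\delta$, then $u_*(\delta,\tau,\rho)\ge c\delta$ even for $\tau=\infty$.*

*Proof.* Suppose that a strategy with $|u|\le\varepsilon$, where $\varepsilon>0$, succeeds against every $W\in\mathcal W_\delta$. Put $s=c_0\sqrt\delta\le1$, with $c_0$ to be chosen below. We divide the proof into five parts.

*1. Reduction to one degree of freedom.* Let $\mathcal C$ be the cylinder of periodic orbits through $\Gamma$. By Appendix A, it has action–angle coordinates $(\theta,I)$ in which $H_0=h(I)$, with $I=0$ on $\Gamma$ and $h''(0)\ne0$. Extend $\theta$ and $I$ to be constant along the fibers of a tubular neighborhood that are tangent to the symplectic normal bundle of $\mathcal C$.

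We use perturbations $W=V(t,\theta)$, multiplied by a fixed cutoff equal to one near $\Gamma$. Along $\mathcal C$, near $\Gamma$, their differential vanishes on the symplectic normal bundle, so their vector field is tangent to $\mathcal C$. In the coordinates of Appendix A, it follows that

$$
\dot x=\Lambda x+g_1,\qquad \dot y=-\Lambda^Ty+g_2,\qquad |g_i|\le C(\rho_0+\delta)|(x,y)|+C\varepsilon .
$$

The trajectory is bounded for all $t\ge0$. Integrating $y$ from $0$ and $x$ from $+\infty$ gives $|(x,y)(t)|\le C(\rho_0e^{-ct}+\varepsilon)$ when $\rho_0$ and $\delta_0$ are small. Thus, after a time $t_0$ that does not depend on $V$,

$$
\dot\theta=h'(I)+O(\varepsilon),\qquad\dot I=-\partial_\theta V+O(\varepsilon). \tag{10}
$$

Changing the signs of $I$ and $V$ if necessary, we assume $c\le h''\le C$ on the range of $I$ in the tube.

*2. Narrow tolerances.* Take $V=s^2\cos\varphi$, where $\varphi=\theta-(h'(0)+s)t$. If $\rho/s$ and $\varepsilon/s^2$ are small enough, then $|I|\le s/10$ and $-2s\le\dot\varphi\le-s/2$ for $t\ge t_0$. A full passage through $\{\sin\varphi\ge1/2\}$ lasts at least $1/s$ and increases $I$ by at least $s/4$. This contradiction proves the last assertion.

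*3. The structure of a cycle.* For the first assertion we may assume $\tau\ge1/s$, because a strategy with shorter preview is also a strategy with preview $1/s$. It suffices to reach a contradiction when $\varepsilon=c_1s/\tau$, for a small constant $c_1$.

We construct $V$ in cycles, each of which increases $I$ by a fixed amount. Set $V=0$ up to time $t_0$, when the first cycle starts. A cycle starting at $t_*$ begins with $V=0$ on $(t_*,t_*+\tau]$. By the preview condition, $I_*=I(t_*)$ is then determined, whatever is chosen later. For a large integer $k$, introduce

$$
\sigma=s(t-t_*-\tau),\quad \psi=k\big(\theta-h'(I_*)t\big),\quad J=\frac{k(I-I_*)}s,\quad V=\frac{s^2}{k^2}\mathcal V(\sigma,\psi),\quad \gamma=\frac1{s\tau}\le1 .
$$

The potential $\mathcal V$ must be $2\pi k$-periodic in $\psi$, and the preview is $1/\gamma$ in the time $\sigma$. From here on, primes denote derivatives with respect to $\sigma$. Eq. (10) becomes

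$$
\psi'=v(J)+e_1,\qquad J'=-\partial_\psi\mathcal V+e_2,\qquad |e_i|\le\beta\gamma ,
$$

where $c\le v(J)/J\le C$ and $\beta=Ckc_1$. In particular, $|J(0)|\le\beta$. The constants below are independent of $k$, $s$ and $\gamma$, and of $\beta$ once $\beta$ is small.

*4. Capture.* For $0<\sigma\le2/\gamma$, take $\mathcal V=-(1+\gamma\sigma)\sin^2\psi$. Define

$$
E=\int_0^Jv(\tilde J)\,d\tilde J-(1+\gamma\sigma)\sin^2\psi,\qquad m=\sin2\psi,\qquad N=\max\{|J|,|m|\}.
$$

Then $J'=(1+\gamma\sigma)m+e_2$ and

$$
E'\le-\gamma\sin^2\psi+C\beta\gamma N. \tag{11}
$$

Since $N\le C(E+4)$, Gronwall's inequality gives $|J|\le C_0$ throughout this phase.

Eq. (11) gives no decrease near the maxima of the potential. To correct this, consider the Lipschitz function $Q=\operatorname{sign}(Jm)\min\{|J|,|m|\}$, which satisfies $|Q|\le1$. Almost everywhere on the set where $|J|\le|m|$ and $m\ne0$,

$$
Q'=\operatorname{sign}(m)J'\ge|m|-\beta\gamma .
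$$

Almost everywhere on the set where $|m|<|J|$,

$$
Q'=2\operatorname{sign}(J)(1-2\sin^2\psi)\big(v(J)+e_1\big)\ge c|J|-C\sin^2\psi-2\beta\gamma .
$$

Where $J=m=0$, we have $Q'=N=0$ almost everywhere. In all cases, $Q'\ge cN-C\sin^2\psi-2\beta\gamma$.

Set $\mathcal E=E-c_2\gamma Q$, where $c_2\le1$ is so small that the term in $\sin^2\psi$ is absorbed by Eq. (11). For small $\beta$,

$$
|\mathcal E-E|\le\gamma,\qquad \mathcal E'\le-c\gamma N+2\beta\gamma^2. \tag{12}
$$

Whenever $\mathcal E\ge2\gamma$, we have $E\ge\mathcal E/2$, so $N\ge c\sqrt{\mathcal E}\ge c\gamma$. Eq. (12) then gives $\mathcal E'\le-c\gamma\sqrt{\mathcal E}$. Initially $\mathcal E\le C\beta^2+\gamma$. Hence $\mathcal E\le2\gamma$ after a time at most $C\beta/\gamma$, and it cannot rise above that level again. For small $\beta$, this shows that $\mathcal E(1/\gamma)\le2\gamma$.

Write $\psi_1=\psi(1/\gamma)$, using a continuous real lift of $\psi$. If $\sin\psi(\sigma)=0$ for some $\sigma\in[1/\gamma,2/\gamma]$, then $E(\sigma)\ge0$ and $\mathcal E(\sigma)\ge-\gamma$. Integrating Eq. (12) gives $\int_{1/\gamma}^\sigma N\le C$, and so $|\psi(\sigma)-\psi_1|\le C$. On an interval containing no such time, $\psi$ changes by at most $\pi$. Therefore

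$$
|\psi(2/\gamma)-\psi_1|\le N_0,\qquad|J(2/\gamma)|\le C_0 , \tag{13}
$$

for a constant $N_0$.

*5. Kick.* The value $\psi_1$ is determined by the perturbation up to $\sigma=2/\gamma$. For $2/\gamma<\sigma\le2/\gamma+1$, we may therefore choose

$$
\mathcal V=-(C_0+3)\,g(\psi-\psi_1),
$$

where $g$ is a fixed smooth $2\pi k$-periodic function equal to the identity on $[-N_1,N_1]$. As long as $|\psi-\psi_1|\le N_1$, we have $J'=C_0+3+e_2$, and hence $|J|\le2C_0+4$. By Eq. (13), a large enough constant $N_1$ ensures that this remains so for the whole kick. At its end, $J\ge1$. The next cycle starts there.

The constants can now be fixed in order. First take $k\ge N_1$, so that $g$ exists. Then take $c_0$ so small that all the perturbations used belong to $\mathcal W_\delta$; this is possible because their $C^2$ norms are bounded by a constant times $s^2$. Finally take $c_1$ so small that $\beta$ meets the requirements above.

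Each cycle increases $I$ by at least $s/k$. After finitely many cycles the trajectory has left the tube, which is a contradiction. ∎

Theorems 3.2 and 3.3 together prove Eq. (1). For $\tau\ge\delta^{-1/2}$, the law says that the thruster must be able to deliver a velocity change of order $\sqrt\delta$ within one preview horizon, and that this is enough.

## 4. Application to the Earth–Moon $L_1$ and $L_2$ Points

Let $\mu=0.01215$, and let $z_L$ be the equilibrium at $L_1$ or $L_2$. In linear symplectic coordinates $(x,y,w_1,w_2)\in\mathbb R^2\times\mathbb C^2$ centered at $z_L$, the quadratic part of $H_0$ is $\lambda xy+\omega J_1+\nu J_2$, where $\lambda>0$ and $J_i=|w_i|^2/2$. Define

$$
\mathcal L(a_1,a_2)=\{x=y=0,\ |w_1|=a_1,\ |w_2|=a_2\}.
$$

These sets are the Lissajous tori of the linearized problem. They include its planar and vertical Lyapunov orbits, and the point itself.

Appendix B shows that $1<\omega/\nu<2$, so there is no resonance of order at most four. After a local symplectic change of coordinates tangent to the identity, the Birkhoff normal form is

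$$
H_0=\text{const}+\lambda xy+\omega J_1+\nu J_2+\tfrac12J\cdot AJ+xy\,O_2+O_5, \tag{14}
$$

where $O_k$ vanishes to order $k$ at $z_L$. Appendix B also shows that $A$ is negative definite at both points.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $0<a\le c$, $\delta\le ca^3$ and $a_1,a_2\in[0,a]$. Then every $W\in\mathcal W_\delta$ admits a ballistic trajectory that stays within $\alpha a$ of $\mathcal L(a_1,a_2)$ for all $t\in\mathbb R$. For $\tau\ge1/(ca^2)$, a strategy with preview $\tau$ and $|u|\le a/(c\tau)$ achieves the same tolerance for all $t\ge0$.*

*Proof.* Constants may depend on $\alpha$. At the cost of moving the torus by at most $\alpha a/4$, assume that $a_1,a_2\ge c'a$.

In the coordinates of Eq. (14), write $w_i=\sqrt{2J_i}\,e^{-\mathrm i\theta_i}$ and $I_i=J_i-a_i^2/2$. Define $s$ by $Ms=c''a^2$. For small $c''$ and $a$, the region $|\zeta|\le2Ms$ satisfies $J_i\ge a_i^2/4$ and lies within $\alpha a/4$ of the torus.

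A uniform rotation of the angles removes the terms linear in $I$. This gives Eq. (4), with

$$
R=xy\,O_2+O_5+W(t,z)-W(t,z_L).
$$

In this region $|w_i|$ is comparable to $a$, and $|x|,|y|\le Ca^2$. The chain rule gives

$$
|\partial_\theta^i\partial_\zeta^jR|\le C(a^5+\delta a)\,a^{-2j},\qquad i+j\le2 .
$$

Since $s^2$ is a constant multiple of $a^4$, Eq. (5) holds when $a+\delta/a^3$ is small. Corollary 3.1 gives the ballistic trajectory.

For finite preview, use Corollary 3.2. Its error is at most $Ca^2/\tau$ and occurs only in the equations for $\zeta$. Since $|\partial z/\partial\zeta|\le C/a$, the error in the original coordinates is at most $Ca/\tau\le Ca^3$. Proposition 3.3 completes the proof. ∎

**Corollary 4.1.** *There are $\delta_0,c,C>0$ such that the following holds for $0<\delta\le\delta_0$. Every $W\in\mathcal W_\delta$ admits a ballistic trajectory that stays within $C\delta^{1/3}$ of $z_L$ for all time. Some $W\in\mathcal W_\delta$ admits none that stays within $c\delta^{1/3}$ for all $t\ge0$.*

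*Proof.* For the first assertion, apply Theorem 4.1 with $a_1=a_2=0$ and with $a$ a large multiple of $\delta^{1/3}$.

For the second, take $W=c'\delta\operatorname{Re}(w_2e^{\mathrm i\nu t})$ in the coordinates of Eq. (14), cut off away from $z_L$. Along a ballistic trajectory that stays within $\rho$ of $z_L$,

$$
\frac d{dt}\big(w_2e^{\mathrm i\nu t}\big)=-\mathrm ic'\delta+O(\rho^3).
$$

If $\rho^3/\delta$ is small enough, $w_2$ grows without bound, which is a contradiction. ∎

## 5. Conclusions

Near a regular hyperbolic periodic orbit, a sufficiently small Hamiltonian perturbation does not have to be canceled by thrust. If its whole future is known, a nearby ballistic trajectory exists for all time, without any recurrence, decay or nonresonance condition on the forcing. If it is known only a time $\tau$ ahead, the worst-case saturation threshold is given by Eq. (1). The same method gives permanent ballistic counterparts of the Earth–Moon $L_1$ and $L_2$ points and of their small Lissajous orbits.

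Three limitations remain. First, $\delta_0$ has not been evaluated, so it is not claimed that the actual Earth–Moon ephemeris meets the smallness condition. Second, the upper bounds apply to a halo orbit with an elliptic pair of multipliers only when the allowed region contains a twisted hyperbolic torus in its interior. The case of indefinite torsion, where the convexity used here is lost, is left open. Third, navigation and execution errors are not modeled, so $u_*$ measures only the cost of the perturbation itself.

## Appendix A. Normal Form about a Hyperbolic Periodic Orbit

Let $\Gamma$ be regular hyperbolic. By the implicit function theorem, it belongs to a family of periodic orbits parametrized by energy. The family fills an invariant cylinder $\mathcal C$, which is symplectic because $dH_0$ does not vanish on it. In action–angle coordinates on $\mathcal C$, with $I=0$ on $\Gamma$, we have $H_0=h(I)$, and $2\pi/h'(I)$ is the period. The condition on the period is therefore $h''(0)\ne0$.

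Along $\Gamma$, the symplectic normal bundle of $\mathcal C$ is the sum of the unstable and stable bundles. Each is isotropic, because the flow preserves the symplectic form and contracts the bundle in one time direction.

Pass to the double cover of a neighborhood of $\Gamma$, with angle $\theta/2$ and action $2I$, and keep the same names for these variables. Floquet's theorem gives a real periodic frame of the unstable bundle in which the linearized flow is $\dot x=\Lambda x$. The constant matrix $\Lambda$ has its spectrum in the open right half-plane, so a constant change of basis makes $\Lambda+\Lambda^T\succ0$. In the dual frame of the stable bundle, the flow is $\dot y=-\Lambda^Ty$.

Extend this frame to a symplectic frame of the normal bundle over $\mathcal C$, near $\Gamma$. By the symplectic neighborhood theorem [18], a symplectic trivialization of the normal bundle of a symplectic submanifold is induced, near a compact subset, by a symplectic identification with the product. This gives $\Psi$, with $\mathcal C=\{x=y=0\}$.

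Because $\mathcal C$ is invariant, $H_0\circ\Psi$ has no terms linear in $(x,y)$. Its quadratic terms in $(x,y)$ at $I=0$ generate the linearized normal flow. Hence

$$
H_0\circ\Psi=h(I)+y\cdot\Lambda x+O\big(|\zeta|\,|(x,y)|^2\big).
$$

This is Eq. (2) with the nonzero scalar torsion $A=h''(0)$.

## Appendix B. Torsion at the Collinear Points

The coefficients needed here are classical [19–21]. We derive them in closed form, because the margin at $L_2$ is small.

Let $d_1,d_2$ be the distances from the libration point to the Earth and the Moon, and use local coordinates $(X,Y,Z)$ scaled by $d_2$. The Legendre coefficients of the potential are

$$
c_n=d_2^{\,n-2}\left(\epsilon_1^n\frac{1-\mu}{d_1^{n+1}}+\epsilon_2^n\frac{\mu}{d_2^{n+1}}\right),
$$

where $\epsilon_i=\pm1$ indicates the side on which each body lies. Through third order, the equations of motion are

$$
\big(\ddot X-2\dot Y-(1+2c_2)X,\ \ \ddot Y+2\dot X+(c_2-1)Y,\ \ \ddot Z+c_2Z\big)=\nabla(U_3+U_4),
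$$

with

$$
U_3=c_3\big(X^3-\tfrac32X(Y^2+Z^2)\big),\qquad U_4=c_4\big(X^4-3X^2(Y^2+Z^2)+\tfrac38(Y^2+Z^2)^2\big).
$$

The bounded linear solutions are $(a\cos\theta_1,\,-\kappa a\sin\theta_1,\,b\cos\theta_2)$, with $\dot\theta=(\omega,\nu)$ and

$$
\omega^2=\tfrac12\Big(2-c_2+\sqrt{9c_2^2-8c_2}\Big),\qquad\nu^2=c_2,\qquad\kappa=\frac{\omega^2+1+2c_2}{2\omega}.
$$

On these solutions,

$$
\nabla U_3=\frac{3c_3}4\begin{bmatrix}(2-\kappa^2)a^2-b^2+(2+\kappa^2)a^2\cos2\theta_1-b^2\cos2\theta_2\\ 2\kappa a^2\sin2\theta_1\\ -2ab\big(\cos(\theta_1+\theta_2)+\cos(\theta_1-\theta_2)\big)\end{bmatrix}.
$$

Let $r^{(2)}$ be the response of the linear equations to this force, with the same harmonics. Second-order averaging gives

$$
\tfrac12J\cdot AJ=-\langle U_4\rangle-\tfrac12\langle\nabla U_3\cdot r^{(2)}\rangle=-\big(b_{11}a^4+b_{12}a^2b^2+b_{22}b^4\big),
$$

where the brackets denote the average over both angles.

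A planar force $(f\cos\Omega t,\ g\sin\Omega t)$ with $\Omega\neq0$ contributes $-\mathcal B(\Omega;f,g)/4$ to $\frac12\langle\nabla U_3\cdot r^{(2)}\rangle$, where

$$
\mathcal B(\Omega;f,g)=\frac{(\Omega^2+1-c_2)f^2-4\Omega fg+(\Omega^2+1+2c_2)g^2}{(\Omega^2+1-c_2)(\Omega^2+1+2c_2)-4\Omega^2}.
$$

A constant force $f$ along $X$ contributes $-f^2/(2+4c_2)$, and a vertical force $f\cos\Omega t$ contributes $f^2/(4c_2-4\Omega^2)$. Summing these contributions gives

$$
\begin{aligned}
b_{11}&=\tfrac3{64}c_4(8-8\kappa^2+3\kappa^4)-\tfrac9{64}c_3^2\Big[\frac{2(2-\kappa^2)^2}{1+2c_2}+\mathcal B(2\omega;2+\kappa^2,2\kappa)\Big],\\
b_{12}&=\tfrac3{16}c_4(\kappa^2-4)+\tfrac9{64}c_3^2\Big[\frac{4(2-\kappa^2)}{1+2c_2}+\frac8{4c_2-\omega^2}\Big],\\
b_{22}&=\tfrac9{64}c_4-\tfrac9{64}c_3^2\Big[\frac2{1+2c_2}+\mathcal B(2\nu;1,0)\Big].
\end{aligned}
$$

The actions $J_1,J_2$ are constant nonzero multiples of $a^2,b^2$, and the scaling by $d_2$ does not affect definiteness. Thus $A$ is negative definite if $b_{11}>0$ and $4b_{11}b_{22}>b_{12}^2$. Evaluating the formulas for $\mu=0.01215$ gives the following values.

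| | $L_1$ | $L_2$ |
|---|---|---|
| $d_2$ | 0.150932 | 0.1678299 |
| $c_2$ | 5.14757 | 3.190437 |
| $c_3$ | 3.24684 | −2.659341 |
| $c_4$ | 3.58472 | 2.583017 |
| $\omega$ | 2.33438 | 1.862649 |
| $\nu$ | 2.26883 | 1.786179 |
| $b_{11}$ | 25.71 | 1.9167 |
| $b_{12}$ | 1.037 | −0.46675 |
| $b_{22}$ | 0.1864 | 0.02881 |
| $4b_{11}b_{22}$ | 19.2 | 0.2209 |
| $b_{12}^2$ | 1.08 | 0.2179 |

Both inequalities hold at both points, as does $1<\omega/\nu<2$.
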